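# Polynomial Inequalities for the Moment Sets Arising in High-Order Discretization of Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**
High-order discretization of a linear control system replaces the constraint $u(t)\in U$ by the requirement that the first $k$ moments of the control on each mesh interval lie in a set $Z_k(U)$. For a box and $k=2$, this is a product of strongly convex planar sets bounded by parabolas. For every $k\ge2$ we determine all convex bodies $U$ for which $Z_k(U)$ is the solution set of finitely many polynomial inequalities, without auxiliary variables. Up to affine isomorphism, they are the faces of Hanner polytopes if $k=2$, the products of simplices if $k=3$, and the cubes if $k\ge4$. In these cases the inequalities are explicit. If $U$ is not a polytope, auxiliary variables do not help. Moreover, for $k\ge2$ the set $Z_k(U)$ is strongly convex only if $U$ is an interval and $k=2$.

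**Keywords** Optimal control · High-order discretization · Moment problems · Hanner polytopes · Semialgebraic sets · Strong convexity

**Mathematics Subject Classification** 49M25 · 52B12 · 14P10 · 93B03

## 1 Introduction

Consider a control system with smooth coefficients,
$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad u(t)\in U,$$
where $U\subset\mathbb R^m$ is a convex body, that is, a compact convex set with nonempty interior. On a mesh interval of length $h$, the first $k$ moments of the control determine its effect on the state up to $O(h^{k+1})$. After rescaling time, these moments range over the Aumann integral
$$Z_k(U):=\Big\{\Big(\int_0^1s^j\omega(s)\,ds\Big)_{j=0}^{k-1}:\ \omega:[0,1]\to U\text{ measurable}\Big\}.\tag{1}$$
The second-order schemes of [10,13] use $Z_2(U)$ as the control set of the discrete problem. For $U=[-1,1]^m$ it is the $m$-th power of a planar set given by two quadratic inequalities. Veliov and Vuong [15] observed that this planar set is strongly convex, and used this to analyze gradient methods for the discrete problem.

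Formula (1) cannot be passed to a mathematical programming solver as it stands. We therefore ask for which $U$ and $k$ it can be replaced by finitely many polynomial inequalities in the moments themselves. The answer, up to affine isomorphism of $U$, is as follows.

| Number of moments | Control sets $U$ | Inequalities |
|---|---|---|
| $k=2$ | faces of Hanner polytopes | quadratic |
| $k=3$ | products of simplices | degree at most four |
| $k\ge4$ | cubes | Hankel minors |

Hanner polytopes are the unit balls obtained from intervals by repeated $\ell_1$- and $\ell_\infty$-sums. A polytope counts as one of its own faces.

Some of the positive cases are known. For an interval, and hence a cube, the description of $Z_k(U)$ is the classical Markov moment problem [7,8]. Haddad and Halder [3,4] study the same sets as reachable sets of integrators with box-valued inputs. For a simplex and $k=2$, our inequalities are those of Queyranne's scheduling polyhedron [11], with the processing times regarded as variables. We are not aware of an earlier classification for any $k\ge2$, or of the description for simplices with $k=3$.

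Section 2 gives a condition on facets which forces a polytope to be a face of a Hanner polytope. In Sect. 3 we derive the inequalities, prove that the list above is complete, and show that the strong convexity found in [15] occurs in no other case. Sect. 4 indicates open problems.

## 2 Faces of Hanner Polytopes

We write $\operatorname{dir}A:=\operatorname{span}(A-A)$. The polytope $\operatorname{conv}(J_1\cup J_2)$ is a *join* of the nonempty polytopes $J_1,J_2$ if its dimension is $\dim J_1+\dim J_2+1$. The *free sum* of origin-symmetric polytopes is $P_1\oplus P_2:=\operatorname{conv}(P_1\times\{0\}\cup\{0\}\times P_2)$. Its proper faces are the sets $\operatorname{conv}(A_1\cup A_2)$, where $A_i\ne P_i$ is a possibly empty face of $P_i$.

**Definition 2.1** *Hanner polytopes* are obtained from $[-1,1]$ by repeated products and free sums. The class $\mathcal H$ consists of the polytopes affinely isomorphic to a nonempty face of a Hanner polytope.

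**Definition 2.2** A *split* of a polytope is an affine function whose values at the vertices lie in $\{0,1\}$.

**Lemma 2.1** *The class $\mathcal H$ is closed under products and joins. If $A,B$ are disjoint faces of $U\in\mathcal H$, then some split equals $0$ on $A$ and $1$ on $B$.*

*Proof* Closure under products is clear. A Hanner polytope $P$ is isomorphic to a proper face of $P\times[-1,1]$, and a join of proper faces is a face of the free sum. This gives closure under joins.

For separation it suffices to treat nonempty faces of Hanner polytopes, by induction. Disjoint faces of a product are disjoint in one factor. In a free sum, let $A_i,B_i$ be the parts of $A,B$ in $P_i$. If exactly one is empty, replace it by the negative of the other. If both are empty, replace them by opposite vertices. By symmetry of $P_i$, a split separating them has the form $(1+c_i)/2$ with $c_i$ linear. Then $(1+c_1+c_2)/2$ separates $A$ and $B$. □

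**Definition 2.3** A polytope $U$ is *tapered* if the following holds for every face $U'$ of $U$ and every facet $F$ of $U'$. The vertices of $U'$ outside $F$ lie in one translate of $\operatorname{aff}F$, and their convex hull $G$ satisfies $G-G\subset F-F$.

In the rest of this section $U$ is tapered and full-dimensional. We identify a face with its vertex set when convenient, and a split with the set of vertices where it equals $1$. Complements, disjoint unions and differences of nested splits are splits.

The complement of a facet is a split, which we call an *atom*. No atom contains another. Every nonzero split contains an atom, and so is a disjoint union of atoms. The atoms disjoint from a nonempty face span the affine functions vanishing on it. The inclusion in Definition 2.3 has the following consequence.

**(E)** *If an affine function takes only the values $0,1$ at the vertices outside an atom, then its values on that atom differ by at most $1$.*

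**Lemma 2.2** *Every split of a face of $U$ extends to a split of $U$.*

*Proof* It suffices to consider a facet $F=\{a=0\}$ of positive dimension. Each atom of $F$ is the restriction of an atom of $U$. Hence a split of $F$ extends to an affine function that is integral at all vertices. By (E), adding a suitable integer multiple of $a$ makes it a split. □

**Lemma 2.3** *Suppose a face of $U$ is partitioned into three nonempty splits $Q_1,Q_2,Q_3$ of that face, all with the same direction space $W$. Then the $Q_i$ are translates of each other.*

*Proof* For $i\neq j$, both $Q_i$ and $Q_j$ are facets of the face $Q_i\cup Q_j$. So the three polytopes have the same difference body. Let $x_i$ and $y_i$ minimize and maximize a generic linear function $c$ on $Q_i$. Then $y_i-x_i$ does not depend on $i$. It suffices to show that $x_i-x_j$ does not depend on $c$.

Move $c$ so that it crosses one hyperplane $\{c(e)=0\}$ at a time, where $e\in W$ is a difference of two vertices. Parallel vertex differences agree up to sign, because some atom changes by $\pm1$ along each of them. Thus a crossing, with $e$ suitably oriented, replaces $x_i$ by $x_i-\xi_ie$ and $y_i$ by $y_i+\eta_ie$. Here $\xi_i,\eta_i\in\{0,1\}$, and $\xi_i+\eta_i$ does not depend on $i$.

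Suppose the $\xi_i$ are not all equal. After relabeling, and possibly exchanging minima and maxima, we have $\xi=(0,0,1)$ and $\eta=(1,1,0)$. At the crossing, add multiples of the three splits to $c$ so that its minima on the $Q_i$ coincide. This exposes the tetrahedron with vertices $x_1,x_2,x_3,x_3-e$. By Lemma 2.2, some split $\phi$ of $U$ satisfies
$$\phi(x_1)\ne\phi(x_2),\qquad\phi(x_3)\ne\phi(x_3-e).$$
Since $\phi$ changes along $e$, and $y_i,y_i+e$ are vertices for $i=1,2$, we get $\phi(y_1)=\phi(y_2)$. This contradicts $y_1-y_2=x_1-x_2$. □

Let $g$ be a nonconstant split and $F=\{g=0\}$. Partition $g$ into *cells*, two vertices being in the same cell if every atom contained in $g$ has the same value at both. These atoms, taken as coordinates, map $U$ onto a pyramid with apex $0$. The preimage of the apex is $\operatorname{aff}F$. The cells are mapped to $0/1$-points, which are the vertices of the base. Taking the preimage of a lateral edge shows that, for every cell $Q$, the set $F\cup Q$ is a face having $F$ as a facet.

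**Lemma 2.4** *Assume that the proper faces of $U$ belong to $\mathcal H$. If an atom $a$ is nonconstant on every atom contained in $g$, then it is nonconstant on every cell of $g$.*

*Proof* If $g$ is an atom, it is the only cell. Otherwise, suppose a cell $Q$ is contained in $a'\in\{a,1-a\}$. By assumption, $a'\cap g$ contains no nonzero split. Choose an atom $b\subset g$ disjoint from $Q$.

The faces $F\cup Q$ and $g\setminus(b\cup a')$ of the facet $\{b=0\}$ are disjoint. Lemmas 2.1 and 2.2 give a split $\phi$ of $U$ equal to $0$ on the first and $1$ on the second. Then $t:=g-\phi$ is a split, and
$$Q\subset t\setminus b\subset a'.$$
So $a'-t$ takes only the values $0,1$ outside $b$. It takes the value $-1$ on $b$, since $t\not\subset a'$. By (E), $a'=0$ on $b\setminus t$. This last set is nonempty, since otherwise $t-b$ would be a nonzero split in $a'\cap g$.

Consequently, one of the functions $f=\pm(t-b)$ attains the value $1$, and does so only at vertices in $a$. Then $g+f$ takes only the values $0,1$ outside $a$. On $a$ it takes the value $2$. It also takes the value $0$ there, because the hypothesis excludes $a\subset g$. This contradicts (E). □

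Let $\Gamma$ be the graph on the atoms in which disjoint atoms are adjacent.

**Lemma 2.5** *If the proper faces of $U$ belong to $\mathcal H$, then $\Gamma$ has no induced path on four vertices.*

*Proof* Let $a,b,c,d$ be such a path. Choose disjoint splits $b'\supset b$ and $c'\supset c$ with $a\cap b'=d\cap c'=\emptyset$ and with maximal union $F$. The split $g=1-b'-c'$ contains $a\cap d\ne\emptyset$.

By maximality, every atom in $g$ meets both $a$ and $d$. It is contained in neither, since it would then equal $a$ or $d$, and both of these meet $F$. By Lemma 2.4, $a$ and $d$ are both nonconstant on any cell $Q$ of $g$. So two vertices of $Q$ differ in both $a$ and $d$, and one of the functions
$$a+d,\qquad a-d+b'$$
varies by $2$ on $Q$. Both take only the values $0,1$ on $F$. This contradicts (E) in the face $F\cup Q$. □

**Proposition 2.1** *Assume that the proper faces of $U$ belong to $\mathcal H$ and that $U$ is not centrally symmetric. Then $U=J+Q$, where $\operatorname{dir}J\cap\operatorname{dir}Q=\{0\}$ and $J$ is a join of dimension at least two.*

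*Proof* Suppose first that the complement of each atom is an atom. Let $x,y$ minimize and maximize a generic linear function on $U$. Then $y-x$ has only one representation as a difference of points of $U$. If $x,y$ lay in a facet $F$, the inclusion $F-F\subset G-G$ for the opposite facet $G$ would give a second one. Hence $a(x)+a(y)=1$ for each atom $a$. The reflection $z\mapsto x+y-z$ therefore preserves $U$, a contradiction.

So the vertices can be partitioned into at least three atoms. Let $\mathcal C$ be the component of $\Gamma$ containing them. By Seinsche's theorem [14], a connected graph with at least two vertices and no induced path on four vertices has a disconnected complement. Thus $\mathcal C$ has a partition into nonempty sets $\mathcal C_1,\mathcal C_2$ whose unions $g_1,g_2$ are disjoint. Each $g_i$ is a union of atoms from the chosen partition, so $g_1,g_2$ are complementary splits. The atoms contained in $g_i$ are exactly those in $\mathcal C_i$.

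Let $\pi$ be the affine map whose coordinates are the atoms in $\mathcal C$, and let $W$ be the kernel of its linear part. Then $\pi(U)$ is the join of the images of $g_1$ and $g_2$, and has dimension at least two. Its vertices are the images of the cells of $g_1$ and $g_2$.

An atom outside $\mathcal C$ meets every atom in $\mathcal C$ and contains none. By Lemma 2.4 it is nonconstant on every cell. Hence all atoms vanishing on a cell belong to $\mathcal C$, and every cell has direction space $W$. Triangular faces connect all vertices of a join of dimension at least two. By Lemma 2.3, the cells are therefore translates $t_j+Q$ of one polytope $Q\subset W$.

An atom outside $\mathcal C$ has minimum $0$ on every $t_j+Q$, so it is constant on $J:=\operatorname{conv}\{t_j\}$. Thus all atoms are constant along $W\cap\operatorname{dir}J$, and this space is zero. It follows that $U=J+Q$ and that $\pi$ maps $J$ isomorphically onto $\pi(U)$. □

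**Theorem 2.1** *Every tapered polytope belongs to $\mathcal H$. If it is centrally symmetric and not a point, it is affinely isomorphic to a Hanner polytope.*

*Proof* We use induction on the dimension, starting from points and segments. If $U$ is not symmetric, apply Proposition 2.1. The polytope $Q$ and the two parts of $J$ are isomorphic to proper faces of $U$, so $U\in\mathcal H$ by Lemma 2.1.

Let $U=-U$, and let $F$ be a facet. Then $U=\operatorname{conv}(F\cup-F)$. If $F$ is symmetric, $U$ is a prism over $F$ and we are done. Otherwise write $F=J+Q$ as in Proposition 2.1, where $Q\subset W:=\operatorname{dir}Q$, and $J$ is the join of $J_1,J_2$ with $\dim J_1\ge1$. Since $0\notin\operatorname{aff}F$, the ambient space is
$$\operatorname{span}J_1\oplus\operatorname{span}J_2\oplus W.$$

Take an edge $[x_1,x_2]$ of $J_1$ and a vertex $x_3$ of $J_2$. Choose a linear function vanishing on $W$, with values in $(0,1]$ on $J_1$ and in $[-1,0)$ on $J_2$, attaining $1$ and $-1$ exactly on these two faces. It exposes the face of $U$ consisting of $x_1+Q$, $x_2+Q$ and $-x_3-Q$. By Lemma 2.3, $Q$ is centrally symmetric.

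Translating $J$ and $Q$ by opposite vectors of $W$, we may assume $Q=-Q$. Then
$$U\cong(P_1\oplus P_2)\times Q,\qquad P_i:=\operatorname{conv}(J_i\cup-J_i).$$
Both factors are isomorphic to faces of $U$, hence tapered. If $F_i$ is a facet of $P_i$, then $\operatorname{conv}(F_1\cup F_2)$ is a facet of $P_1\oplus P_2$. So $F_i$ is tapered, and all vertices of $P_i$ lie in $F_i\cup-F_i$. Thus $P_1,P_2$ are tapered, and the induction hypothesis applies to $P_1,P_2$ and $Q$. □

*Remark 2.1* Separation of disjoint faces by parallel supporting hyperplanes was studied by Hanner [5]. Hansen and Lima [6] showed that, among centrally symmetric polytopes, only affine images of Hanner polytopes have this property. We need Theorem 2.1 because the obstruction in Sect. 3.3 gives information only about facets, and $U$ need not be symmetric. The link between Hanner polytopes and graphs without induced four-vertex paths appears in Reisner [12].

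## 3 The Control Sets of the Discretized System

### 3.1 Notations and Preliminaries

Throughout this section $k\ge2$ and $U\subset\mathbb R^m$ is a convex body with support function $H_U$. For an integrable scalar or vector function $\omega$, let $M(\omega)$ be its vector of moments as in (1). We call $\omega$ *admissible* if its values lie in $U$.

The set $Z_k(U)$ is a convex body. Linear functionals on its ambient space have the form $M(\omega)\mapsto\int_0^1\langle p,\omega\rangle\,ds$, where $p$ is a vector polynomial of degree less than $k$, and
$$H_{Z_k(U)}(p)=\int_0^1H_U(p(s))\,ds.\tag{2}$$
For admissible $\omega$, the point $M(\omega)$ is therefore on the boundary if and only if $\omega(s)$ maximizes $\langle p(s),\cdot\rangle$ over $U$ almost everywhere, for some $p\ne0$. We also use that $M$ is a bijection on the polynomials of degree less than $k$ restricted to any subinterval and extended by zero.

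A set is *basic* if it is the solution set of finitely many non-strict polynomial inequalities. Affine sections of basic sets are basic. In particular, if $U$ is a polytope with basic $Z_k(U)$, the same holds for its faces. The operation $Z_k$ commutes with products. Invertible affine changes of $U$ or of time change $Z_k(U)$ by an affine isomorphism.

Put $\Lambda_k:=Z_k([0,1])$. The Markov–Krein correspondence [7,8] states that
$$1+\sum_{j\ge1}c_jt^j=\exp\Big(\sum_{j\ge0}\mu_jt^{j+1}\Big)$$
defines a bijection between the moment sequences $(\mu_j)$ of functions $[0,1]\to[0,1]$ and the moment sequences $(c_j)$ of probability measures on $[0,1]$. The map $(\mu_0,\dots,\mu_{k-1})\mapsto(c_1,\dots,c_k)$ is a triangular polynomial bijection. The possible $(c_1,\dots,c_k)$ are characterized by positive semidefiniteness of two Hankel matrices with entries affine in the $c_j$ [8]. Taking principal minors shows that $\Lambda_k$ is basic. For $k=2,3$ the description is
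$$\mu_0^2\le2\mu_1\qquad(k=2),\tag{3}$$
$$\mu_0\ge0,\quad\mu_2\ge0,\quad\mu_0^4\le12(\mu_0\mu_2-\mu_1^2)\qquad(k=3),\tag{4}$$
imposed on both $\mu$ and $M(1)-\mu$.

For an affine function $\phi$ and $z=M(\omega)$, put $\phi[z]:=M(\phi\circ\omega)$. This depends only on $z$, and is affine in $z$.

### 3.2 Explicit Descriptions

For a polytope $U$ we consider the formula
$$Z_k(U)=\{z:\ \phi[z]\in\Lambda_k\text{ for every split }\phi\text{ of }U\}.\tag{5}$$
Its right-hand side is basic and contains $Z_k(U)$. If $z$ belongs to the right-hand side, then $\phi[z]\in\Lambda_k$ for every $\phi$ in the convex hull $\Phi$ of the splits.

**Proposition 3.1** *Formula (5) holds if $k=2$ and $U\in\mathcal H$.*

*Proof* *Step 1.* Let $\psi,\psi'$ be nonnegative affine functions on $U$ with $\psi+\psi'\ge\nu>0$. We claim that some $\phi\in\Phi$ satisfies
$$\nu\phi\le\psi,\qquad\nu(1-\phi)\le\psi'.\tag{6}$$
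Take the largest $\lambda\in[0,\nu]$ for which this is possible with $\lambda$ in place of $\nu$. If $\lambda<\nu$, the zero sets of $\psi-\lambda\phi$ and $\psi'-\lambda(1-\phi)$ are disjoint faces. Let $\phi'$ be a split equal to $0$ on the first and $1$ on the second. Checking at the vertices, we can subtract $\varepsilon\phi'$ and $\varepsilon(1-\phi')$ from these two functions and keep them nonnegative. This contradicts maximality.

*Step 2.* Suppose
$$f(s,x)=f_0(x)+sf_1(x)+\sum_{j=1}^r\nu_j(\tau_j-s)_+$$
is nonnegative on $[0,\beta]\times U$, where $f_0,f_1$ are affine, $\nu_j>0$ and $0<\tau_1<\dots<\tau_r<\beta$. We claim that
$$f=\sum_{j=1}^r\nu_jT_j+s\psi+(\beta-s)\psi',\qquad T_j=(s-\tau_j)_+\phi_j+(\tau_j-s)_+(1-\phi_j),\tag{7}$$
with $\phi_j\in\Phi$ and nonnegative affine $\psi,\psi'$. Note that $T_j=(s-\tau_j)\phi_j+(\tau_j-s)_+$.

The case $r=0$ is clear. For $r\ge1$, apply the induction hypothesis on $[0,\tau_r]$. It gives an affine $\chi'\ge0$ such that $f\ge(\tau_r-s)\chi'$ there, and such that the left derivative of $f$ at $\tau_r$ is at least $-\chi'$. Put $\chi=f(\beta,\cdot)/(\beta-\tau_r)$. On $[\tau_r,\beta]$ we have $f\ge(s-\tau_r)\chi$, and the derivative is at most $\chi$.

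The derivative jumps by $\nu_r$, so $\chi+\chi'\ge\nu_r$. By (6) there is $\phi_r$ with $f-\nu_rT_r\ge0$. Applying the induction hypothesis to this difference proves (7).

*Step 3.* Let $z$ belong to the right-hand side of (5), and write $z=M(\omega)$ with $\omega$ not necessarily admissible. For $p$ of degree at most one, apply (7) with $\beta=1$ to $f=H_U(p(s))-\langle p(s),x\rangle$.

The integral of $T_j(s,\omega(s))$ depends only on $\phi_j[z]\in\Lambda_2$. We may thus replace $\phi_j\circ\omega$ by a function with values in $[0,1]$, which shows that the integral is nonnegative. By Lemma 2.1, each facet is the zero set of a split. So $\psi,\psi'$ are nonnegative combinations of splits, and the last two terms of (7) also have nonnegative integrals. Hence $\int\langle p,\omega\rangle\le\int H_U(p)$, and $z\in Z_2(U)$ by (2). □

*Remark 3.1* For the $\ell_1$-ball, the decomposition (7) is close to Lindenstrauss's theorem [9] that operators from an $L_1$-space with two-dimensional range have norm-preserving extensions.

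**Proposition 3.2** *Formula (5) holds if $k=3$ and $U$ is a simplex.*

*Proof* Let $p$ have degree at most two. Put $p_i=\langle p,x_i\rangle$, where $x_i$ are the vertices, and $g=\max_ip_i$. We regard polynomials of degree at most two as affine functions on
$$D:=\operatorname{conv}\{(s,s^2):0\le s\le1\}.$$
Choose $0=s_0<\dots<s_r=1$, $r\ge2$, such that $g$ equals a single $p_i$ on each $[s_{j-1},s_j]$. Let $X_j=(s_j,s_j^2)$.

On the polygon with vertices $X_j$, let $\hat g$ be the largest convex function with values $g(s_j)$ at the vertices. It is piecewise affine, its creases are noncrossing diagonals, and it dominates every $p_i$. On the cap of $D$ cut off by $[X_{j-1},X_j]$, let $\hat g$ be the $p_i$ that is active on the corresponding arc. The cap is the convex hull of this arc, so $\hat g$ dominates every $p_i$ there too. This domination also shows that $\hat g$ is convex across $[X_{j-1},X_j]$.

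Thus $\hat g$ is continuous and piecewise affine, with convex creases along noncrossing chords of $D$. Let $q_l$ be the difference of the two pieces adjacent to the $l$-th chord. Subtracting $\sum_l(q_l)_+$ removes every crease, so
$$\hat g=q_0+\sum_{l\ge1}(q_l)_+\quad\text{on }D$$
with $q_0$ affine. Since $p_i\le\hat g$ on the compact convex set $D$, the minimax theorem gives $t_{il}\in[0,1]$ such that
$$p_i\le q_0+\sum_{l\ge1}t_{il}q_l\quad\text{on }D.$$

Let $z=M(\omega)$ belong to the right-hand side of (5), and let $\omega_i$ be the barycentric coordinates of $\omega$. For a simplex, $\Phi$ consists of all affine functions with values in $[0,1]$. Hence the moments of $\omega_i$ and of $\sum_it_{il}\omega_i$ lie in $\Lambda_3$, and
$$\sum_i\int p_i\omega_i\le\int q_0+\sum_{l\ge1}\int q_l\sum_it_{il}\omega_i\le\int q_0+\sum_{l\ge1}\int(q_l)_+=\int g.$$
By (2), $z\in Z_3(U)$. □

### 3.3 Obstructions to a Polynomial Description

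**Lemma 3.1** *If $Z_k(U)$ is semialgebraic, then $U$ is a polytope.*

*Proof* We use standard properties of semialgebraic sets [2]. The set $U$ is a projection of $Z_k(U)$, so $H=H_U$ is semialgebraic. It is therefore $C^3$ on a dense open set $\Omega$ with finitely many components. By (2), $T\mapsto\int_0^TH(a+sb)\,ds$ is semialgebraic. For $b\in\Omega$, expanding $H(a+sb)=sH(b+a/s)$ gives, as $T\to\infty$,
$$\int_0^TH(a+sb)\,ds-\frac{T^2}2H(b)-T\langle\nabla H(b),a\rangle=\frac12\langle\nabla^2H(b)a,a\rangle\log T+O(1).$$
A semialgebraic function of $T$ is eventually zero or asymptotic to a multiple of a power of $T$. Hence $\nabla^2H=0$ on $\Omega$. So $\nabla H$ takes finitely many values on $\Omega$, and $U$ is their convex hull. □

The next lemma is a form of the usual parity obstruction for basic sets; compare [1].

**Lemma 3.2** *Let $S\subset\mathbb R^n$ be convex and basic, and let $\gamma$ be an analytic curve defined on an open interval. If $\gamma$ maps a nonempty open subinterval into $\partial S$, then it does not meet $\operatorname{int}S$.*

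*Proof* Suppose it does, and fix $o\in\operatorname{int}S$. For each defining polynomial $g$, expand $g(\gamma(t)+y(o-\gamma(t)))$ in powers of $y$. Unless it vanishes identically, let $e(t)y^r$ be the first term with $e\not\equiv0$. Choose $t_1,t_2$ outside the zeros of all these functions $e$, with $\gamma(t_1)\in\operatorname{int}S$ and $\gamma(t_2)\in\partial S$.

At $t_1$ the expression is nonnegative for small $y$ of both signs, so $r$ is even. At $t_2$ it is nonnegative for small $y>0$, so $e(t_2)>0$. Thus all inequalities hold at $t_2$ for small $y<0$ as well. Then $\gamma(t_2)$ lies strictly between $o$ and another point of $S$, so it is interior, a contradiction. □

**Lemma 3.3** *If $U$ is a polytope and $Z_k(U)$ is basic, then $U$ is tapered.*

*Proof* The hypothesis passes to faces, so it suffices to consider a facet $F$ of $U$ itself, with $m\ge2$. Choose an affine $\ell$ with $\ell(U)=[0,1]$ that vanishes on $F$, and let $G$ be the face $\{\ell=1\}$.

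*Step 1: $U=\operatorname{conv}(F\cup G)$.* Otherwise, some facet inequality $\kappa\le0$ of $\operatorname{conv}(F\cup G)$ fails on $U$. This facet is neither $F$ nor $G$. It therefore meets them in nonempty faces $E_1,E_2$, and $W=\operatorname{dir}E_1+\operatorname{dir}E_2$ has dimension $m-2$. Normalize $\min_F\kappa=-1$, attained at $x_0$. For $i=1,2$, choose $x_i$ in the relative interior of $E_i$. Introduce coordinates $(\ell,\kappa,w)$ by
$$x=x_1+\ell(x)(x_2-x_1)+\kappa(x)(x_1-x_0)+w(x),\qquad w(x)\in W.$$

The upper boundary of the polygon $(\ell,\kappa)(U)$ joins $(0,0)$ to $(1,0)$. It has $r\ge2$ edges, with slopes $\sigma_1>\dots>\sigma_r$ and horizontal lengths $\lambda_j>0$. Lift its vertices to $y_0=x_1,y_1,\dots,y_r=x_2$ in $U$.

Let $q$ be monic of degree $k-1$, with distinct zeros in $(0,1/4)$. For small $|\varepsilon|$, the equation $s-\frac12+\varepsilon\sigma_jq(s)=0$ has a unique solution in $[0,1]$. It is analytic in $\varepsilon$ and satisfies
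$$\tau_j(\varepsilon)=\tfrac12-\varepsilon\sigma_jq(\tfrac12)+O(\varepsilon^2).$$
Define
$$\omega_\varepsilon=x_1+\mathbf 1_{\{q<0\}}(x_0-x_1)+\sum_{j=1}^r\mathbf 1_{[\tau_j(\varepsilon),1]}(y_j-y_{j-1}),\qquad\gamma(\varepsilon)=M(\omega_\varepsilon).$$
For small $\varepsilon>0$, this control is admissible and maximizes $(s-\frac12)\ell+\varepsilon q(s)\kappa$ pointwise. So $\gamma(\varepsilon)$ is a boundary point. We show that it is interior for small $\varepsilon<0$, contradicting Lemma 3.2.

Let $S_1$ be the set of moments of functions with values in $[0,1]$ that equal $0$ on $[0,2/5]$ and $1$ on $[3/5,1]$. Let $S_2$ be the set of moments of functions with values in $[-1,0]$ that vanish outside $[0,1/4]$. Taking two such functions as $\ell$- and $\kappa$-components, with $w=0$, gives an admissible control. It equals $x_1$ on $(1/4,2/5)$ and $x_2$ on $(3/5,1)$, where it can be perturbed within $E_1$ and $E_2$, respectively. Hence
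$$Z_k(U)\supset S_1\times S_2\times O$$
for an open neighborhood $O$ of $0$ in $W^k$.

Clearly $w[\gamma(\varepsilon)]\to0$ as $\varepsilon\to0$. For small $\varepsilon\ne0$, the function $\ell\circ\omega_\varepsilon=\sum_j\lambda_j\mathbf 1_{[\tau_j,1]}$ has values in $[0,1]$ and lies strictly between $0$ and $1$ on an interval. So $\ell[\gamma(\varepsilon)]\in\operatorname{int}S_1$.

Finally, $\kappa[\gamma(0)]=M(-\mathbf 1_{\{q<0\}})$. Every outer normal to $S_2$ at this point vanishes at the $k-1$ zeros of $q$, and is thus a nonnegative multiple of $q$. Since
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\int_0^1q\,\kappa(\omega_\varepsilon)\,ds=q(\tfrac12)^2\sum_j\lambda_j\sigma_j^2>0,$$
we get $\kappa[\gamma(\varepsilon)]\in\operatorname{int}S_2$ for small $\varepsilon<0$, as required.

*Step 2: $G-G\subset F-F$.* Otherwise, let $\rho>1$ be minimal with $G-G\subset\rho(F-F)$. Choose $e$ in the relative boundary of $F-F$ with $\rho e\in G-G$, and a linear function $c$ with $c(e)=1=\max_{F-F}c$. There are segments $[x,x+e]\subset F$ and $[y,y+\rho e]\subset G$, and
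$$c(F)=c(x)+[0,1],\qquad c(G)=c(y)+[0,\rho].$$
Let $\bar\omega$ equal $x$ on $[0,1/2]$ and $y$ afterwards. The set
$$S=\{\mu\in\mathbb R^k:\ M(\bar\omega)+(\mu_je)_j\in Z_k(U)\}$$
is basic. If an admissible $\omega$ realizes one of these moment vectors, integration against $s-\frac12$ shows that $\ell\circ\omega=\mathbf 1_{[1/2,1]}$. So $\theta=c(\omega-\bar\omega)$ has moments $\mu$, with $0\le\theta\le1$ on the first half of $[0,1]$ and $0\le\theta\le\rho$ on the second. Conversely, $\bar\omega+\theta e$ is admissible for every such $\theta$. Thus $S$ is the set of moments of these functions $\theta$.

The polynomial curve $t\mapsto M(\mathbf 1_{[0,t]})$ lies in $\partial S$ for $t<1/2$, with normal $t-s$. It lies in $\operatorname{int}S$ for $t>1/2$, since $\rho>1$. This contradicts Lemma 3.2. □

In the next two lemmas we fix the initial value and the jumps of a step function. Its moments are then polynomials in the jump times, in whatever order these occur. Suppose an open set of jump times gives boundary points and another choice gives an interior point. Lemma 3.2, applied along a line in the space of jump times, shows that $Z_k(U)$ is not basic.

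**Lemma 3.4** *If $U$ is affinely isomorphic to a square pyramid or a regular octahedron, then $Z_3(U)$ is not basic.*

*Proof* We may take the vertices to be $0,y_1,\dots,y_4$, where $y_1+y_3=y_2+y_4$, together with $y_1+y_3$ in the case of the octahedron. Let $\omega=y_i$ on $(a_i,b_i)$ and $\omega=0$ elsewhere, where $a_i<b_i$ are close to $i/5$. Put $r_i=(s-a_i)(s-b_i)$.

Up to scaling, the polynomials $(s-i/5)^2$ have exactly one linear relation, with coefficients $1,-3,3,-1$. So the $r_i$ also have exactly one relation,
$$\lambda_1r_1+\lambda_3r_3=\lambda_2r_2+\lambda_4r_4,\qquad\lambda_i>0.$$
Define $p$ by $\langle p,y_i\rangle=-\lambda_ir_i$. At each time at least one side of the relation is nonnegative, so $\langle p,y_1+y_3\rangle\le0$. Hence $\omega$ maximizes $\langle p,\cdot\rangle$, and an open set of jump times gives boundary points.

Now exchange the intervals assigned to $y_1$ and $y_2$. An outer normal at the resulting point must have values $-\nu_1r_2,-\nu_2r_1,-\nu_3r_3,-\nu_4r_4$ at $y_1,\dots,y_4$, with $\nu_i\ge0$. Then
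$$\nu_1r_2+\nu_3r_3=\nu_2r_1+\nu_4r_4,$$
and comparison of signs with the unique relation gives $\nu=0$. The point is interior. □

**Lemma 3.5** *If $U$ is a triangle and $k\ge4$, then $Z_k(U)$ is not basic.*

*Proof* Use the time interval $[-2,2]$ and call the vertices $a,b,c$, with $b=0$. A vector polynomial $p$ is determined by $f_a=\langle p,a\rangle$ and $f_c=\langle p,c\rangle$, while $f_b=0$. Replacing $p$ by $-p$, we work with minimizers.

Choose $1=\rho_1<\dots<\rho_{k-2}<2$ and put
$$N(s)=\prod_i(s+\rho_i),\qquad f_a(s)=N(s)(s-\tfrac23),\qquad f_c(s)=f_a(-s).$$
All zeros of $f_a$ are real and exactly one is positive. By Descartes' rule, its coefficients change sign exactly once. So the odd polynomial $P=f_a-f_c$ has at most one positive zero, counted with multiplicity. Since $k\ge4$, we have $\sum_i1/\rho_i>3/2$ and hence $P'(0)<0$. Also $P(2/3)>0$. The real zeros of $P$ are therefore $0$ and $\pm\sigma$, all simple, with $0<\sigma<2/3$.

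The minimizing control alternates between $a$ and $b$ at the times $-\rho_i$. On $(-1,1)$ it takes the values $a,c,a,c$, with jumps at $-\sigma,0,\sigma$. It then alternates between $c$ and $b$ at the times $\rho_i$. At each of these $2k-1$ jumps exactly two of $f_a,f_b,f_c$ are minimal, and they cross transversally. So the sequence of values persists under small perturbations $(\delta_a,\delta_c)$ of $(f_a,f_c)$. The differentials of the jump times are nonzero multiples of
$$\delta_a(-\rho_i),\qquad\delta_c(\rho_i),\qquad(\delta_a-\delta_c)(t)\quad(t=0,\pm\sigma).$$

We claim that these functionals are independent. The first $2k-4$ clearly are. On their common kernel, $(\delta_a-\delta_c)/N$ ranges over the span of $1,s,R,sR$, where $R(s)=N(-s)/N(s)$. Weights on $\{0,\pm\sigma\}$ that annihilate $1$ and $s$ are multiples of $(1,-2,1)$. If nonzero weights also annihilated $R$ and $sR$, then $R$ would be constant on these three points. But $R$ is strictly decreasing on $(-1,1)$. This proves the claim, so an open set of jump times gives boundary points.

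Now move the two jumps at $\rho_1,\rho_2$, from $c$ to $b$ and back, into $(-\sigma,0)$. The new control is admissible. Suppose it is minimizing for some pair $(\tilde f_a,\tilde f_c)$. It takes the values $a$ and $b$ alternately on $k+1$ intervals, so $\tilde f_a$, of degree less than $k$, is zero. Then $\tilde f_c$ vanishes at all $k+1$ jumps involving $c$, and is zero too. The new moment vector is therefore interior. □

### 3.4 The Main Results

**Theorem 3.1** *Let $U$ be a convex body and $k\ge2$. Then $Z_k(U)$ is basic if and only if $U$ is affinely isomorphic to*

1. *a face of a Hanner polytope, when $k=2$;*
2. *a product of simplices, when $k=3$;*
3. *a cube, when $k\ge4$.*

*In all these cases (5) holds. If $U$ is not a polytope, then $Z_k(U)$ is not even a projection of a basic set.*

*Proof* Formula (5) is trivial for an interval and passes to products. Together with Propositions 3.1 and 3.2, this proves sufficiency. Projections of basic sets are semialgebraic, so Lemma 3.1 gives the last assertion.

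Let $Z_k(U)$ be basic. Lemmas 3.1 and 3.3 and Theorem 2.1 give $U\in\mathcal H$, which settles $k=2$. For $k\ge3$ we use induction on the dimension. By the description of faces of products and free sums, $U$ is isomorphic to a product in which each factor is a segment, a join of dimension at least two, or a free sum of Hanner polytopes of total dimension at least three. Each factor is isomorphic to a face of $U$, so its moment set is basic.

Suppose a factor $P$ is such a free sum. Hanner polytopes are invariant under sign changes of the coordinates. So the section of $P$ by a coordinate subspace $L$ equals its projection on $L$, and
$$Z_k(P\cap L)=Z_k(P)\cap L^k$$
is basic. Choose two coordinates from one summand and one from the other. Then $P\cap L$ is the free sum of a parallelogram and a segment, that is, an octahedron. Lemma 3.4 excludes this for $k=3$. Lemma 3.5, applied to a facet, excludes it for $k\ge4$.

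Suppose a factor is a join of dimension at least two. It has a triangular face, so $k=3$. By induction, its two parts are products of simplices. If one part were not a simplex, it would have a parallelogram as a face. The join would then have a pyramid over it as a face, contrary to Lemma 3.4. So both parts are simplices, and the join is a simplex. □

**Theorem 3.2** *Let $U\subset\mathbb R^m$ be a convex body and $k\ge2$. Then $Z_k(U)$ is strongly convex if and only if $m=1$ and $k=2$.*

*Proof* Strong convexity for $m=1$, $k=2$ was observed in [15]. Conversely, let $S=Z_k(U)$ be strongly convex with modulus $\alpha>0$. Thus $S$ contains the ball of radius $\frac\alpha8|z-z'|^2$ about the midpoint of any $z,z'\in S$. If $z_p$ maximizes $p\ne0$ on $S$, it follows that $\langle p,z-z_p\rangle\le-\frac\alpha4|p|\,|z-z_p|^2$. Therefore
$$H_S(p+q)+H_S(p-q)-2H_S(p)\le\frac{2|q|^2}{\alpha|p|}.\tag{8}$$

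If $U=[-1,1]$ and $k\ge3$, take $p=(s-\frac12)^2$ and $q=\varepsilon$. For small $\varepsilon>0$, the left-hand side is $\frac83\varepsilon^{3/2}$, a contradiction.

If $m\ge2$, take $p=sb$ and $q=\varepsilon a$, and put
$$\delta(b,t)=H_U(b+ta)+H_U(b-ta)-2H_U(b)\ge0.$$
The left-hand side of (8) equals $\varepsilon^2\int_\varepsilon^\infty\delta(b,t)t^{-3}dt$. Hence
$$\int_0^\infty\delta(b,t)\,t^{-3}dt\le\frac{2|a|^2}{\alpha|b|}.$$
Integrate against a smooth $\chi(b)\ge0$ with compact support in $\mathbb R^m\setminus\{0\}$. As $t\to0$, the quantity $t^{-2}\int\chi(b)\delta(b,t)\,db$ tends to $\int H_U\,\partial_a^2\chi$. This limit must be zero, since $1/t$ is not integrable at $0$. So the distributional Hessian of $H_U$ vanishes on the connected set $\mathbb R^m\setminus\{0\}$. Then $H_U$ is linear and $U$ is a point, a contradiction. □

### 3.5 Examples

*Example 3.1* For the $\ell_1$-ball in $\mathbb R^m$, formulas (3) and (5) show that $Z_2(U)$ consists of the pairs $(u,v)$ with
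$$(1+\langle e,u\rangle)^2\le2+4\langle e,v\rangle\qquad\text{for all }e\in\{-1,1\}^m.$$
For $m=1$ this is the planar set of [15]. If $m\ge3$ and $k\ge3$, then $Z_k(U)$ is not basic.

*Example 3.2* Relaxed switching between $n$ modes has a simplex with $n$ vertices as control set. For $k=2$ or $k=3$, one imposes (3) or (4), respectively, on the moments of the total weight of each subset of modes. If $n\ge3$ and $k\ge4$, no finite polynomial system in the moments suffices.

*Example 3.3* Let $U=\{x\in[0,1]^m:\sum_ix_i\le r\}$ with $1<r<m$. The vertices $0$ and $e_1$ have different positive distances from the hyperplane of the budget facet, so $U$ is not tapered. Adding this one constraint to the box makes $Z_k(U)$ non-basic for every $k\ge2$.

## 4 Concluding Remarks

For polytopes outside the list in Theorem 3.1, an exact polynomial system for the moment constraints needs auxiliary variables. Every polytope is an affine image of a simplex, so for $k\le3$ Example 3.2 supplies such a system, with convex feasible set. Its size is exponential in the number of vertices. A first open problem is to find the smallest lifted description when $U$ is given by its facets.

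A second is whether $Z_k(U)$ has a semidefinite representation with auxiliary variables for every polytope and every $k$. For boxes this was asked in [4]. Our obstruction for polytopes concerns only descriptions without auxiliary variables, and does not decide it.
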